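# A Short Proof of the Constructive Kolmogorov Theorem (With an Explicit Inner Function)

Claude

*Autonomous unpublished manuscript*

In 1993, Nakamura, Mines, and Kreinovich showed that the functions in Sprecher's form of Kolmogorov's superposition theorem can be computed with guaranteed accuracy. Their proof turns Sprecher's recursive construction into algorithms, and relies on his paper for its correctness.

We give a short self-contained proof of their theorem. For each $N\ge 2$, one explicit series defines an inner function that serves all dimensions $2\le n\le N$, and the weights are powers of $1/2$. The outer function is computed from a subroutine for the given continuous function on $[0,1]^n$. The main step is to read the position of a point from the binary digits of a single number.

## 1 Some history, and the problem of a simple proof

**1957–65: Kolmogorov, Lorentz, Sprecher.** Responding to Hilbert's 13th problem, Kolmogorov [10] expressed every continuous function on a cube through addition and continuous functions of one variable. Lorentz [12] observed that one outer function suffices. Sprecher [15] obtained all the inner functions from a single one:

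$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\chi\Big[\sum_{p=1}^{n}\lambda^p\,\psi(x_p+\varepsilon q)+q\Big].\tag{1}$$

**1971–75: proofs by category.** Hedberg [7] and Kahane [8] found short proofs of Kolmogorov's theorem based on Baire's theorem; see [5] for an exposition. These proofs produce $2n+1$ separate inner functions. As written, they give neither the translates in (1) nor algorithms.

**1987–93: guaranteed accuracy.** Hecht-Nielsen [6] read (1) as a neural network with activation functions $\psi$ and $\chi$. Nakamura, Mines, and Kreinovich [13] then proved that both functions can be computed to any prescribed accuracy, so that one network design serves all accuracies. This is the theorem that concerns us.

**1994–2017: other constructions.** Katsuura and Sprecher [9] obtained the graph of an inner function by iterating contractions. Sprecher [16] proposed a formula in terms of digits, but the resulting function is neither continuous nor monotonic. Köppen [11] repaired it by a recursion, and Braun and Griebel [3] proved that the repair works. Brattka [2] gave a version of Kolmogorov's theorem in computable analysis, and Actor and Knepley [1] gave an algorithm for a Lipschitz inner function.

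**Where the difficulty lies.** The inner sums in (1) must send many small cubes to disjoint intervals, at arbitrarily fine scales. The usual method takes rationally independent weights and builds $\psi$ scale by scale. One must then show that the scales fit together into an increasing function with the required modulus of continuity.

If $\psi$ may be discontinuous, there is no difficulty: the classical interleaving of digits stores all the coordinates in one number (see Schmidt-Hieber [14]).

**What we will do.** We take a discontinuous digit code and *average it over a small random shift with a Cantor distribution*. Averaging makes the code continuous. Since a Cantor set has gaps at every scale, the averaged code can still be read.

As a result, $\psi$ is given by a formula, and each of its properties takes a few lines to check. We need no recursion for $\psi$, no nested families of intervals, no rational independence, and no category argument. The constructive Tietze theorem used in [13] is replaced by a polygonal line.

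**What is borrowed.** The base $2N+2$, the shift $\varepsilon$, and the intervals of "good" points below are Sprecher's [15]. The counting of shifts (Step 5) and the successive corrections (Step 8) go back to Kolmogorov [10]. Weights that shift digits, and outer functions of the form "$f$ composed with a decoder", appear in [14]. Adding noise before rounding is familiar in signal processing as dithering. Singular random shifts also occur in [4], in a different role: there they perturb the inner sum, and the representation holds almost everywhere. To our knowledge, formula (2) below and its use to prove (1) are new.

## 2 Definitions and the theorem

For vectors, $|\cdot|$ denotes the maximum norm.

**Definition 1.** We write $g\in\mathrm{Lip}[\alpha]$ if $|g(x)-g(y)|\le C|x-y|^\alpha$ for some constant $C$ and all $x,y$.

**Definition 2.** An *oracle* for a real number $x$ answers each request $j$ with a rational number within $2^{-j}$ of $x$. An algorithm *computes* a function $g$ if, given any oracles for the coordinates of any point $\vec x$ of the domain, it acts as an oracle for $g(\vec x)$.

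**Definition 3.** A *modulus* for $g$ is a procedure that turns each rational $\eta>0$ into a rational $\rho>0$ such that $|\vec x-\vec y|\le\rho$ implies $|g(\vec x)-g(\vec y)|\le\eta$.

**Definition 4.** A function $\chi$ is *computable from* $f$ if an algorithm computes $\chi$ when it may call a subroutine that computes $f$.

*Comment.* Like the proof in [13] (Section 3.2, step 2.2), ours uses a modulus for $f$. Under Definition 2 this is no extra assumption, by the following standard argument (cf. [17]).

Run the subroutine for $f$, with requested accuracy $2^{-j}$, on all finite lists of rational answers in parallel. Each halting run defines a rational open box: the points for which the answers used are strictly within their tolerances. On the part of the cube inside this box, $f$ varies by at most $2^{1-j}$. These boxes cover the cube, so we can wait until finitely many of them do, and take for $\rho$ a rational Lebesgue number of this finite cover.

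A reader who admits only computable arguments should regard the modulus as part of the input, as is usual in constructive mathematics.

**Theorem** (constructive version of Kolmogorov's theorem [13]). *There is an algorithm that, given an integer $N\ge2$, computes a strictly increasing function $\psi:[0,2]\to[0,1]$ in the class*

$$\mathrm{Lip}[\ln 2/\ln(2N+2)]$$

*with the following property. Let $\lambda=1/2$. From each $\delta>0$ one can compute a rational $\varepsilon$, $0<\varepsilon\le\delta$, such that for $2\le n\le N$ every continuous $f:[0,1]^n\to\mathbb R$ has a representation (1) with a continuous $\chi:\mathbb R\to\mathbb R$ that is computable from $f$. A single algorithm computes $\chi$ from $N$, $n$, $\varepsilon$, and $f$.*

*Comments.*

1. In [13] the domain of $\psi$ is written as $[0,1]$, but the arguments $x_p+\varepsilon q$ can exceed 1. This is why we define $\psi$ on $[0,2]$. The statement in [13] asks only for some computable $\lambda>0$.

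2. We make no claim of practical efficiency. The numbers used at level $k$ have on the order of $N(2N+2)^k$ binary digits.

## 3 Proof

Put $\gamma=2N+2\ge6$ and $\alpha=\ln2/\ln\gamma$, so that $\gamma^\alpha=2$. For $k\ge1$, let

$$G_k=\gamma^{-k}\mathbb Z\cap[0,2],\qquad a_k=2^{-N\gamma^k}.$$

Then $a_k\le2^{-12k}$ and $a_{k+1}\le a_k^6$, so $\sum_{l>k}a_l\le 2a_k^6\le a_k^4/2$. The word "multiple" always means an integer multiple.

### 3.1 A formula and an algorithm for $\psi$

**1. The formula.** Let $\xi_1,\xi_2,\dots$ be independent, each equal to 0 or 1 with probability $1/2$, and let

$$X=\sum_{i\ge1}\xi_i\gamma^{-i},\qquad\text{so that}\quad 0\le X\le\frac1{\gamma-1}.$$

With $\mathbf E$ denoting expectation, define for $0\le x\le2$

$$\psi(x)=\sum_{k\ge1}u_k(x),\qquad u_k(x)=\mathbf E\,2^{N\lfloor\gamma^k(x-3)+X\rfloor}.\tag{2}$$

The integer part lies between $-3\gamma^k$ and $-\gamma^k$. So *the quantity averaged in $u_k$ is a power of 2 between $a_k^3$ and $a_k$.* Hence $0<\psi<1$, and the partial sums $\psi_k=u_1+\dots+u_k$ satisfy

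$$0\le\psi-\psi_k\le a_k^4/2.\tag{3}$$

Each $u_k$ is non-decreasing, and $u_k(x)<u_k(y)$ once $\gamma^k(y-x)\ge1$. Thus $\psi$ is strictly increasing.

**2. The Lipschitz class.** For all real $s$ and $t>0$,

$$\mathbf P\big(\lfloor s+X\rfloor\ne\lfloor s+t+X\rfloor\big)\le4t^\alpha .$$

This is trivial for $t>1$. Otherwise, choose $j\ge0$ with $\gamma^{-j-1}<t\le\gamma^{-j}$. The event confines $X$, modulo 1, to an arc of length $t$. This arc meets at most two of the intervals $[i\gamma^{-j},(i+1)\gamma^{-j})$, $0\le i<\gamma^j$. Each such interval prescribes the first $j$ base-$\gamma$ digits of $X$, and so has probability at most $2^{-j}$. Finally, $2\cdot2^{-j}=4(\gamma^{-j-1})^\alpha\le4t^\alpha$.

For $x<y$, take $s=\gamma^k(x-3)$ and $t=\gamma^k(y-x)$. We get $u_k(y)-u_k(x)\le4\cdot2^ka_k(y-x)^\alpha$. Since $\sum_k4\cdot2^ka_k<1$,

$$|\psi(x)-\psi(y)|\le|x-y|^\alpha.\tag{4}$$

**3. The partial sums are constant on most of each grid interval.** For $x\in[0,2]$, let $z=\gamma^{-k}\lfloor\gamma^kx\rfloor\in G_k$. Call $x$ *$k$-good* if the fractional part of $\gamma^kx$ is less than $1-\frac1{\gamma-1}$. In particular, $z$ itself is $k$-good.

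Let $x$ be $k$-good and $1\le l\le k$. Write $\gamma^l(x-3)+X=A+B$, where

$$A=\gamma^l(z-3)+\sum_{i\le k-l}\xi_i\gamma^{-i},\qquad B=\gamma^l(x-z)+\sum_{i>k-l}\xi_i\gamma^{-i}.$$

The number $A$, like every integer, is a multiple of $\gamma^{l-k}$, while

$$0\le B<\gamma^{l-k}\Big(1-\frac1{\gamma-1}\Big)+\frac{\gamma^{l-k}}{\gamma-1}=\gamma^{l-k}.$$

Therefore $\lfloor A+B\rfloor=\lfloor A\rfloor$, and the expectation becomes a finite average:

$$u_l(x)=u_l(z)=2^{l-k}\sum_{\xi_1,\dots,\xi_{k-l}\in\{0,1\}}2^{N\lfloor A\rfloor}.\tag{5}$$

In particular, $\psi_k(x)=\psi_k(z)$. For $l=k$, formula (5) reads $u_k(z)=2^{N\gamma^k(z-3)}$.

**4. The algorithm.** Given $x$ and $k$, use a rational approximation of $x$ to find $z\in G_k$ with $|x-z|\le\gamma^{-k}$. Compute the rational number $\psi_k(z)$ exactly by (5). By (3) and (4),

$$|\psi(x)-\psi_k(z)|\le2^{-k}+a_k^4/2\le2^{1-k}.$$

So $\psi$ is computable, and (4) provides a modulus. The algorithm makes no random choices.

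### 3.2 An algorithm for $\chi$, given $f$

**5. Most shifts are good.** Using a positive rational lower bound for $\delta$, find $k_0\ge1$ with $\gamma^{-k_0}\le\delta$, and put $\varepsilon=\gamma^{-k_0}/(\gamma-1)$. Fix $n$ with $2\le n\le N$. For $0\le q\le2n$ we have $\varepsilon q<1$, so the functions

$$h_q(\vec x)=q+\sum_{p=1}^n2^{-p}\psi(x_p+\varepsilon q)$$

are defined on $[0,1]^n$. In Steps 5–7, fix $k\ge k_0$. Call $q$ *good for $\vec x$* if all $n$ numbers $x_p+\varepsilon q$ are $k$-good.

*For each $\vec x$, at most $n$ of the $2n+1$ values of $q$ are not good.*

Indeed, $\gamma^k\varepsilon=\gamma^{k-k_0}/(\gamma-1)\equiv1/(\gamma-1)\pmod1$, and $2n+1\le\gamma-1$. So for fixed $p$, the numbers $\gamma^k(x_p+\varepsilon q)$ are distinct vertices of a regular $(\gamma-1)$-gon on the circle $\mathbb R/\mathbb Z$. The half-open arc $[1-\frac1{\gamma-1},1)$ contains at most one of them. Thus each coordinate spoils at most one $q$.

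**6. Reading a grid point from binary digits.** For $0\le q\le2n$ and $\vec z\in G_k^n$, put

$$Y(q,\vec z)=q+\sum_{p=1}^n2^{-p}\psi_k(z_p)=q+\sum_{l=1}^k\sum_{p=1}^n2^{-p}u_l(z_p).$$

*The numbers $Y(q,\vec z)$ are pairwise distinct multiples of $a_k^4$.*

By (5) and Step 1, each term with $l<k$ is a multiple of $2^{-N-k}a_{k-1}^3$. It is therefore a multiple of $a_k$, because

$$N+k+3N\gamma^{k-1}\le6N\gamma^{k-1}\le N\gamma^k.$$

The integer $q$ is also a multiple of $a_k$. The terms with $l=k$ are multiples of $2^{-N}a_k^3$, hence of $a_k^4$, and their sum is

$$S=\sum_{p=1}^n2^{N\gamma^k(z_p-3)-p}<a_k.$$

So $Y(q,\vec z)$ is a multiple of $a_k^4$, and $S$ is its remainder modulo $a_k$.

The $p$-th exponent in $S$ is congruent to $-p$ modulo $N$, and these residues are distinct since $n\le N$. Hence the finite binary expansion of $S$ has exactly $n$ ones, and the one whose exponent is congruent to $-p$ gives $z_p$. Thus $Y(q,\vec z)$ determines $\vec z$, and then also $q$.

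**7. A polygonal decoder.** By Step 6, the finitely many intervals

$$I(q,\vec z)=\big[\,Y(q,\vec z),\ Y(q,\vec z)+a_k^4/2\,\big]$$

are pairwise disjoint. Define a continuous map $D_k:\mathbb R\to[0,1]^n$ as follows. On $I(q,\vec z)$, it equals $(z_1-\varepsilon q,\dots,z_n-\varepsilon q)$, with each coordinate moved to the nearest point of $[0,1]$. It is linear between consecutive intervals, and constant on the two remaining rays. All its breakpoints and its values there are rational and can be listed exactly, so we have an algorithm and a modulus for $D_k$.

Suppose that $q$ is good for $\vec x$, and let $z_p$ be $x_p+\varepsilon q$ rounded down to $G_k$. By (5) and (3), $h_q(\vec x)\in I(q,\vec z)$. Also $|z_p-\varepsilon q-x_p|\le\gamma^{-k}$, and moving $z_p-\varepsilon q$ into $[0,1]$ cannot increase its distance from $x_p$. Hence

$$|D_k(h_q(\vec x))-\vec x|\le\gamma^{-k}\quad\text{whenever $q$ is good for $\vec x$.}\tag{6}$$

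**8. Successive corrections.** From a modulus for $f$ and approximate values on a finite grid, compute a rational $M>0$ with $|f|\le M$. Put $\theta=\frac{4n+1}{4n+2}$ and $f_0=f$.

Suppose that we have an algorithm and a modulus for $f_r$, and that $|f_r|\le M\theta^r$. Use the modulus to find $k\ge k_0$ such that

$$|f_r(\vec x)-f_r(\vec y)|\le\frac{M\theta^r}{4n+2}\quad\text{whenever }|\vec x-\vec y|\le\gamma^{-k},\tag{7}$$

and set

$$g_r=\frac{f_r\circ D_k}{2n+1},\qquad f_{r+1}=f_r-\sum_{q=0}^{2n}g_r\circ h_q.$$

Algorithms and moduli for $g_r$ and $f_{r+1}$ are obtained by composing and adding those for $f_r$, $D_k$, and $\psi$. Moreover,

$$f_{r+1}(\vec x)=\frac1{2n+1}\sum_{q=0}^{2n}\Big(f_r(\vec x)-f_r\big(D_k(h_q(\vec x))\big)\Big).$$

For good $q$, the summand has absolute value at most $M\theta^r/(4n+2)$, by (6) and (7). By Step 5 there are at most $n$ other summands, each of absolute value at most $2M\theta^r$. Therefore

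$$|f_{r+1}|\le\Big(\frac1{4n+2}+\frac{2n}{2n+1}\Big)M\theta^r=M\theta^{r+1},$$

and the construction continues.

**9. Computing $\chi$.** Put $\chi_s=\sum_{r<s}g_r$. Since $|g_r|\le M\theta^r/(2n+1)$, these functions converge uniformly on $\mathbb R$ to a continuous function $\chi$, and

$$|\chi-\chi_s|\le2M\theta^s,\qquad\Big|f-\sum_{q=0}^{2n}\chi_s\circ h_q\Big|=|f_s|\le M\theta^s.$$

The first bound lets us compute $\chi$ from $f$ to any prescribed accuracy. Letting $s\to\infty$ in the second gives $f=\sum_q\chi\circ h_q$, which is (1) with $\lambda=1/2$. Q.E.D.

*Comment.* Here, as in [13], two subroutines for the same $f$ may lead to different functions $\chi$, each satisfying (1). If one wants $\chi$ to depend only on $f$ (for given $N$, $n$, $\varepsilon$), it suffices to average over the choice of $k$ in Step 8.

Take $M=1+\max|f|$ and $\tau=M\theta^r/(4n+2)$, and let

$$\omega_k=\max\big\{|f_r(\vec x)-f_r(\vec y)|:\ |\vec x-\vec y|\le\gamma^{-k}\big\}.$$

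These real numbers depend only on the functions involved, and they can be computed using moduli and fine grids. Put $t_{k_0-1}=0$ and

$$t_k=\max\big(0,\min(1,\,2-2\omega_k/\tau)\big)\qquad(k\ge k_0).$$

The sequence $t_k$ is non-decreasing and equals 1 from an index that the modulus provides. For $k\ge k_0$, it is positive only when (7) holds. Thus

$$g_r=\frac1{2n+1}\sum_{k\ge k_0}(t_k-t_{k-1})\,f_r\circ D_k$$

is a finite convex combination, with computable coefficients, of the choices allowed in Step 8. The bounds on $g_r$ and $f_{r+1}$ survive convex combinations, so Step 9 applies unchanged.
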